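# Pairwise Secret Key Agreement with Simultaneous Messages: Tight Factor-Three Gaps and a Discontinuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three users observe a finite memoryless source and each broadcasts one message, all at the same time. Every pair wants a key hidden from the third user. Over unlimited public channels, the known scheme attains at least one third of the known outer bound. We show that this factor of three can be lost at either of two places. On one family of sources, another one-round protocol attains nearly three times the sum rate of the known scheme at any block length. On a second family, a second round nearly triples the sum rate of every one-round protocol. Over rate-limited channels, both ratios are unbounded. We also show that, when the third user is silent, the one-round key capacity is a discontinuous function of the source distribution.

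## I. Introduction

Key agreement from correlated sources goes back to Maurer [1] and Ahlswede and Csiszár [2]. For a single key hidden from a cooperating user, the capacity is a conditional mutual information, and interaction is not needed to attain it [2], [3]. Ye and Narayan [4] bounded the region of two such keys under interactive discussion.

The three-key *pairwise* problem was posed in [5]. Salimi and Papadimitratos [6] added rate limits, with all users transmitting once and simultaneously. They gave an inner bound based on binning and kept the outer bound $R_{ij}\le I(X_i;X_j|X_m)$ of [5]. We ask how much can be gained by better coding in this model, and how much by allowing a reply.

Interaction is known to beat *one-way* discussion [1], but a converse for one-way protocols does not cover simultaneous messages. Interaction can also lower the communication cost of a key [7]–[10]. Those separations disappear when the channel is unlimited. Closer in spirit is the work of Guo, Kamath, Rosen and Sotiraki [11], who rule out certain classes of non-interactive reconciliation functions for lattice-based key exchange. We know of no earlier converse that separates one round from two in the pairwise model with unlimited channels.

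We prove such a converse, and it gives the largest possible ratio. For our sources it determines the one-round region to first order, whenever each channel rate exceeds a lower-order overhead. In the example, a user can read a link only after its partner announces an identifier, as in Blom's scheme [12]. The proof borrows the density-restoring partition of Göös, Pitassi and Watson [13], lossless expanders [14], and hypercontractivity [15].

Section II defines the model and Section III states the results. Section IV constructs the sources and Section V concludes. The proofs are in the appendices.

## II. Preliminaries

Throughout, $\{i,j,m\}=\{1,2,3\}$, logarithms are binary, and $h$ is the binary entropy function. User $i$ holds $V_i=(X_i^n,\omega_i)$, where the triples $(X_1,X_2,X_3)$ are i.i.d. and $\omega_i$ is finite private randomness. It broadcasts a function $F_i$ of $V_i$ with $H(F_i)\le nR_i$. Write $F=(F_1,F_2,F_3)$ and $\mathbf R=(R_1,R_2,R_3)$. For $i<j$, user $i$ computes $K_{ij}$ from $(V_i,F)$ and user $j$ computes $\hat K_{ij}$ from $(V_j,F)$. Key alphabets have size $2^{O(n)}$.

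**Definition 1.** A triple $(R_{12},R_{13},R_{23})$ is achievable if some sequence of protocols satisfies, for all $i<j$,
$$\liminf \tfrac1nH(K_{ij})\ge R_{ij},\qquad \Pr\{K_{ij}\ne\hat K_{ij}\}\to0,\qquad I(K_{ij};X_m^n,F)\to0 .$$
The closure of the achievable set is $\mathcal C_1(\mathbf R)$. The region $\mathcal C_2(\mathbf R)$ is defined in the same way with two rounds, $R_i$ bounding the total rate of user $i$.

This is the model of [6], with user $m$'s own message included in its view.

**Definition 2.** A one-round protocol is *preselected* if each $K_{ij}$ is a function of $(S_{ij},S_{ji},F)$. Here $S_{ij}$ is a function of $V_i$ with $2^{O(n)}$ values, which user $j$ recovers with vanishing error probability. The corresponding region is $\mathcal C_0(\mathbf R)$.

The scheme of [6] is preselected, since each user picks its half of a key before hearing anything. So are its multi-letter and time-shared versions.

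Let $\mathcal O$ be the box $0\le R_{ij}\le I(X_i;X_j|X_m)$. Let $\Sigma(\mathcal C)$ be the largest sum rate in a region $\mathcal C$, and write $\infty$ for unlimited channels.

## III. Main Result

For every source,
$$\tfrac13\mathcal O\subseteq\mathcal C_0(\infty)\subseteq\mathcal C_1(\infty)\subseteq\mathcal C_2(\infty)\subseteq\mathcal O. \tag{1}$$
This follows from [2], [3]. For the first inclusion, user $m$ publishes its observation, user $i$ sends a Slepian–Wolf bin, and the three pairs share time. The last inclusion holds for any number of rounds. Our first theorem says that either middle inclusion can absorb the whole factor of three.

**Theorem 1.** For each $r\in\{0,1\}$ and $\delta>0$, there are a finite source and a number $a>0$ such that, with $\mathbf R_\delta=(\delta a,\delta a,\delta a)$,
$$\mathcal O\subseteq[0,(1+\delta)a]^3,\qquad (a,a,a)\in\mathcal C_{r+1}(\mathbf R_\delta),$$
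$$\Sigma(\mathcal C_r(\infty))\le(1+\delta)a,\qquad \Sigma(\mathcal C_r(\mathbf R_\delta))\le4\delta a .$$
Hence the supremum over sources of $\Sigma(\mathcal C_{r+1})/\Sigma(\mathcal C_r)$ is exactly $3$ for unlimited channels. It is infinite if rate limits are allowed.

**Theorem 2.** For each $\delta>0$, there are $k>0$ and sources $P_\epsilon$, $0\le\epsilon\le\frac12$, on fixed finite alphabets and continuous in $\epsilon$, with the following property. The largest $R_{12}$ in $\mathcal C_1(\infty,\infty,0)$ is at least $k$ for $\epsilon=0$, and at most $\delta k$ for all sufficiently small $\epsilon>0$.

Both theorems are derived in Section IV. By Theorem 2, no expression that is continuous in the source distribution can describe the capacity region of [6] for all channel rates.

**Remark 1.** We compare with the *scheme* of [6] because the rate-limited formula in [6, Theorem 1] needs a correction. Let $A,B,C$ be independent fair bits and take $X_1=(A,B)$, $X_2=A\oplus C$, $X_3=(B,C)$. In the notation of [6], choose $S_{12}=A$, $S_{13}=B$, $S_{32}=C$, and the other auxiliaries constant. Then $\mathbf r_{12}=\mathbf r_{13}=\mathbf r_{32}=\mathbf I_2=1$, the other terms vanish, and the channel constraints hold at $\mathbf R=(1,0,0)$. The formula therefore admits $(\frac12,\frac12,\frac12)$. But $X_1$ and $X_2$ are independent and user 3 is silent, so $R_{12}=0$. The same bin rates must meet the channel constraints and the key constraints together. This difficulty does not arise for unlimited channels.

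## IV. An Example with Hidden Links

Let $L$ be a large integer, and put
$$k=L^2,\quad M=2^{2L},\quad \mathcal Y=\{0,1\}^{2k+L},\quad \eta=2^{-L-1},\quad q=2^{k-L-4}.$$

**Lemma 1.** For all large $L$, there are maps $\varphi^0,\varphi^1:[M]\times\mathcal Y\to\{0,1\}^k$ such that:

- **(H1)** Every set $\{y:\varphi^0(u,y)=a,\ \varphi^1(u',y)=a'\}$ has between $2^{L-1}$ and $2^{L+1}$ elements.
- **(H2)** For either map $\varphi$ and every $\mathcal Y'\subseteq\mathcal Y$ with $|\mathcal Y'|\le q$, we have $\sum_u|\varphi(u,\mathcal Y')|\ge(1-\eta)M|\mathcal Y'|$.

*Proof.* See Appendix A. ∎

Put $\varphi_{ij}=\varphi^0$ if $j\equiv i+1\pmod 3$, and $\varphi_{ij}=\varphi^1$ otherwise. The source $P_\epsilon$ is generated as follows, with all choices made independently.

1. For $i<j$, draw a *link*. Its end $A_{ij}$ is uniform on $\{0,1\}^k$. Its other end is $A_{ji}=A_{ij}\oplus E_{ij}$, where the bits of $E_{ij}$ are i.i.d. Bernoulli$(\epsilon)$.
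2. For each ordered pair, draw a *seed* $U_{ij}$ uniformly from $[M]$.
3. Draw $Y_i$ uniformly among the $y$ with $\varphi_{ij}(U_{ij},y)=A_{ij}$ and $\varphi_{im}(U_{im},y)=A_{im}$.
4. Give user $i$ the observation $X_i=(Y_i,U_{ji},U_{mi})$.

Once the seeds are known, this is a pairwise independent network [16]. However, the seed that user $i$ needs to read link $ij$ is held by user $j$. User $i$ must therefore speak before it knows which bits need reconciling.

Define
$$\xi_0=kh(\epsilon)+\sqrt k,\qquad \xi=kh(\epsilon)+\sqrt k/\epsilon .$$
Below, $c$ is a sufficiently large absolute constant and $L$ is as in Lemma 1.

**Theorem 3.** Let $\mathbf R\in[0,\infty]^3$.

(a) For $0<\epsilon\le\frac12$, every triple in $\mathcal C_1(\mathbf R)$ satisfies
$$R_{ij}\le R_m+c\xi\quad(i<j),\qquad R_{12}+R_{13}+R_{23}\le k+c\xi .$$

(b) For $0\le\epsilon\le\frac12$, every triple in $\mathcal C_0(\mathbf R)$ satisfies the same bounds with $\xi_0$ in place of $\xi$.

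*Proof.* See Appendix B. ∎

Up to the error term, a pair thus gains key only as fast as its own eavesdropper transmits.

**Proposition 1.** We have $I(X_i;X_j|X_m)\le k(1-h(\epsilon))+12\sqrt k$. If every $R_i\ge c\xi_0$, then:

(a) Every nonnegative triple with $R_{ij}\le R_m$ and sum at most $k$ is within $c\xi_0$, coordinatewise, of a point of $\mathcal C_0(\mathbf R)$.

(b) The point $k(1-h(\epsilon))(1,1,1)$ lies in $\mathcal C_2(\mathbf R)$. For $\epsilon=0$ it lies in $\mathcal C_1(\mathbf R)$.

*Proof.* See Appendix D. ∎

### A. Unlimited public channel

For $r=0$, take $\epsilon=0$ and $a=k$, so that $\xi_0=\sqrt k$. For $r=1$, take $\epsilon=k^{-1/4}$ and $a=k(1-h(\epsilon))$, so that $\xi=O(k^{3/4}\log k)$. Theorem 3 and Proposition 1 give the following sum rates as $k\to\infty$.

| Source | Preselected | One round | Two rounds | Outer bound |
|---|---|---|---|---|
| $\epsilon=0$ | $k+o(k)$ | $3k+o(k)$ | $3k+o(k)$ | $3k+o(k)$ |
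| $\epsilon=k^{-1/4}$ | $k+o(k)$ | $k+o(k)$ | $3k+o(k)$ | $3k+o(k)$ |

### B. Rate-limited public channel

Keep the same two sources and let $k$ be large. Then $\delta a\ge c\xi_0$, so Proposition 1(b) applies at $\mathbf R_\delta$. Theorem 3 bounds $\Sigma(\mathcal C_r(\mathbf R_\delta))$ by $3\delta a+o(a)$. Together with the table and (1), this proves Theorem 1.

The bound in Theorem 3(a) degrades as $\epsilon\to0$. With a silent third user, a different argument avoids this.

**Theorem 4.** For $0<\epsilon\le\frac12$, every triple in $\mathcal C_1(\infty,\infty,0)$ satisfies $R_{12}\le c\,(kh(\epsilon)+k^{3/4})$.

*Proof.* See Appendix C. ∎

At $\epsilon=0$, users 1 and 2 publish their seeds and take $A_{12}^n$ as a perfect key of rate $k$. Fixing $k$ with $ck^{-1/4}<\delta$ proves Theorem 2.

## V. Conclusion

Over unlimited channels, the scheme of [6] can be improved by a factor approaching three within its own model, and by no larger factor. The same holds for the gain from adding a second round. With rate limits, neither gain is bounded. Our sources are synthetic and have large alphabets, and we make no claim about the Gaussian localization example of [6]. We also leave open whether the one-round region is discontinuous when all three channels are unlimited.

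## Appendix A

### Proof of Lemma 1

Choose all values of both maps independently and uniformly. By the Chernoff bound, (H1) fails with probability at most $2M^22^{2k}e^{-2^L/8}$.

For (H2), fix $\mathcal Y'$ of size $s\le q$ and expose its $Ms$ values one at a time. Each repeats an earlier value for the same $u$ with conditional probability at most $q2^{-k}=\eta/8$. So $\eta Ms$ repeats occur with probability at most $(e/8)^{\eta Ms}\le2^{-s2^{L-1}}$. There are at most $2^{(2k+L)s}$ such sets. The total failure probability tends to zero. ∎

### Three tools

Write $\imath(B|C)=-\log P(B|C)$, evaluated at the realized values. Write $Y[T]$ for the restriction of a sequence to the slots in $T$. When $T$ is random, $\imath$ is computed for fixed $T$, and the random value is then substituted. Constants in $O(\cdot)$ are absolute.

**Lemma 2.** For random variables $(B_t,C_t)$ and a finite random index $\tau$,
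$$0\le \mathbb E\,\imath(B_\tau|C_\tau)-H(B_\tau|C_\tau,\tau)\le H(\tau).$$
Consequently, a conditional independence or uniformity that holds for every fixed $t$ holds given $\tau$, with an error of at most $H(\tau)$ bits.

*Proof.* The difference averages, over $t$, a conditional divergence of $P(\cdot|\tau=t)$ from $P$. That divergence lies between $0$ and $-\log\Pr\{\tau=t\}$. ∎

**Lemma 3.** Let $Y\in\mathcal Y^\ell$ and $U\in[M]^\ell$ be random. Let $A[t]=\varphi(U[t],Y[t])$, where either map may be used in each slot. Put $\beta=\ell\log M-H(U|Y)$. There is a set $T\subseteq[\ell]$, determined by $Y$, such that
$$H(A|U)\ge H(Y[T]\,|\,T)+k\,\mathbb E(\ell-|T|)-O(L(\ell+\beta)).$$

We also apply this lemma conditionally on a side variable, on which the set of slots may depend.

*Proof.* Put $\theta=1/L$. For $f\ge0$ on $\mathcal Y$ and uniform $u$, define
$$\Phi(f)=\mathbb E_u\sum_a\Big(\sum_{y:\varphi(u,y)=a}f(y)\Big)^{1+\theta}.$$
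If $|\mathcal Y'|\le q$, then by (H2) at most a fraction $2\eta$ of the pairs $(u,y)\in[M]\times\mathcal Y'$ are in a collision. Hence
$$\Phi(1_{\mathcal Y'})\le|\mathcal Y'|(1+2\eta2^{k\theta})=2|\mathcal Y'|.$$

Now let $\sum f=1$. Split $f$ into the levels $f_s$ on which $2^{-s-1}<f\le2^{-s}$, for $0\le s<\log q$, and a remainder $f_*\le1/q$. Each level has support of size at most $q$, so $\Phi(f_s)\le8\sum f_s^{1+\theta}$. The remainder is a convex combination of functions $1_{\mathcal Y'}/q$ with $|\mathcal Y'|\le q$. So $\Phi(f_*)\le2q^{-\theta}\le8\cdot2^{-k\theta}$. There are at most $k$ parts, and $k^\theta\le2$. Convexity and homogeneity give, for every $f\ge0$,
$$\Phi(f)\le16\Big[\sum f^{1+\theta}+2^{-k\theta}\Big(\sum f\Big)^{1+\theta}\Big].$$
Apply this to one slot at a time. For $f\ge0$ on $\mathcal Y^\ell$ with marginals $f_T$, the $\ell$-slot functional satisfies
$$\Phi_\ell(f)\le16^\ell\sum_{T\subseteq[\ell]}\sum_y f(y)\big(f_T(y[T])\,2^{-k(\ell-|T|)}\big)^\theta. \tag{2}$$

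Let $T$ minimize $\imath(Y[T])+k(\ell-|T|)$, and let $J\in\{0,\dots,k\ell\}$ be the integer part of the minimum. Let $g_u(a,s)$ be the probability that $Y$ hashes to $a$ under the fixed seeds $u$ and that $J=s$. Apply (2) to $P_Y1_{\{J=s\}}$, multiply by $2^{\theta s}$, and sum over $s$. This shows that, if $U$ were uniform and independent of $Y$, then
$$\mathbb E\,(2^Jg_U(A,J))^\theta\le32^\ell .$$
The true law of $(Y,U)$ has divergence $\beta$ from that product law. The Donsker–Varadhan inequality therefore gives
$$\mathbb EJ\le\mathbb E[-\log g_U(A,J)]+L(\beta+5\ell).$$
Finally, $\mathbb E[-\log g_U(A,J)]\le H(A|U)+\log(k\ell+1)+\beta$, while Lemma 2 gives $\mathbb EJ\ge H(Y[T]|T)+k\mathbb E(\ell-|T|)-1$. ∎

**Seed bound.** By (H1), given $V_i$, each value of $(U_{ij},U_{im})$ in a slot has probability at most $4/M^2$. Given $(V_i,V_m)$, each value of $(U_{ij},U_{mj})$ in a slot has probability at most $16/M^2$. In both cases the slots are conditionally independent. With Lemma 2, this gives $\beta=O(n)$ in the applications below, and $\beta\le2$ in the single-slot application of Appendix C.

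**Lemma 4.** Let $P$ be the law of $(A,B)$, where $A$ is a uniform bit string and $B$ is $A$ passed through a binary symmetric channel with crossover probability $\epsilon\le\frac12$. For every law $Q$,
$$2\epsilon\,\mathrm{KL}(Q\|P)\le \mathrm{KL}(Q_{A|B}\|P_{A|B}\,|\,Q_B)+\mathrm{KL}(Q_{B|A}\|P_{B|A}\,|\,Q_A).$$

*Proof.* Hypercontractivity [15] states that $\mathbb E_Pf(A)g(B)\le\|f\|_p\|g\|_p$ for $p=2-2\epsilon$. Take $f=(Q_A/P_A)^{1/p}$ and $g=(Q_B/P_B)^{1/p}$. The Donsker–Varadhan inequality gives
$$\mathrm{KL}(Q_A\|P_A)+\mathrm{KL}(Q_B\|P_B)\le p\,\mathrm{KL}(Q\|P).$$
Subtract both sides from $2\,\mathrm{KL}(Q\|P)$ and use the chain rule. ∎

## Appendix B

### Proof of Theorem 3

Source symbols now denote sequences of length $n$. We write $U$ for all the seeds and $E$ for all the noise, so $H(U)=12Ln$ and $H(E)=3nkh(\epsilon)$. We take $n$ large enough that all Fano and secrecy terms are at most $n$. In part (a), let the $S_{ij}$ be constants. For a random set $T$, put $\|T\|=k\,\mathbb E|T|$.

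**Step 1: each slot is either decoded or untouched.** For a receiver $j$, put
$$Z_j=(F_i,F_m,S_{ij},S_{mj}),\qquad Y^{(j)}=(Y_i,Y_m),\qquad \kappa=2k+kh(\epsilon).$$
Let $D_j$ minimize $\imath(Y^{(j)}[T]\,|\,Z_j)-\kappa|T|$ over $T\subseteq[n]$, and let $N_j$ be its complement. Put $\mathcal D=(D_1,D_2,D_3)$, so $H(\mathcal D)\le3n$. We claim that
$$H(A_{ij}[N_j],A_{mj}[N_j]\mid Z_j,Y^{(j)}[D_j],U,\mathcal D)\ge2\|N_j\|-O(Ln), \tag{3}$$
$$H(A_{il}[N_j]\mid F_i,Y_i[D_j],U,\mathcal D)\ge\|N_j\|-O(Ln)\quad\text{for both }l\ne i, \tag{4}$$
$$H(Y^{(j)}[D_j]\mid A_{ij},A_{mj},Z_j,U,\mathcal D)\le nkh(\epsilon)+O(Ln). \tag{5}$$

Let $T,T'$ be random sets and $\tau=(\mathcal D,T,T')$. In any slot, one of $Y_i,Y_m$ is determined by the other, the seeds, the noise on their common link, and $k+L+1$ further bits. The self-information of that noise has mean $kh(\epsilon)$ and variance $O(k)$. So, for any conditioning variable $C$, Lemma 2 gives
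$$H(Y^{(j)}[T\cup T']\mid C,\tau)\le H(Y_i[T],Y_m[T']\mid C,\tau)+(1+h(\epsilon))\|T\triangle T'\|+O(Ln). \tag{6}$$

Suppose that $T,T'\subseteq N_j$. By the minimality of $D_j$,
$$\imath(Y^{(j)}[T\cup T']\mid Z_j,Y^{(j)}[D_j])\ge\kappa|T\cup T'|.$$
Lemma 2 and (6) then give
$$H(Y_i[T],Y_m[T']\mid Z_j,Y^{(j)}[D_j],\tau)\ge\|T\|+\|T'\|-O(Ln). \tag{7}$$
Apply Lemma 3 to both senders' symbols in $N_j$, given $(Z_j,Y^{(j)}[D_j],\mathcal D)$. With (7), this yields (3), since conditioning on the remaining seeds costs $O(Ln)$. Applying it to $Y_i[N_j]$, given $(F_i,Y_i[D_j],\mathcal D)$, yields (4) in the same way.

For (5), apply Lemma 3 to all $2n$ symbols given $Z_j$, obtaining sets $T,T'$. By (6), Lemma 2 and the minimality of $D_j$,
$$\begin{aligned}H(A_{ij},A_{mj}\mid U,Z_j)&\ge\mathbb E\big[\imath(Y^{(j)}[T\cup T']\,|\,Z_j)-\kappa|T\cup T'|\big]+2kn-O(Ln)\\&\ge H(Y^{(j)}[D_j]\mid Z_j,\mathcal D)+2\|N_j\|-nkh(\epsilon)-O(Ln).\end{aligned}$$
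By the chain rule, the left side is at most $3n+H(Y^{(j)}[D_j]\mid Z_j,\mathcal D)+2\|N_j\|$ minus the entropy in (5). This proves (5).

**Step 2: removing the noise.** Put $W_1=A_{23}$, $W_2=A_{13}$, $W_3=A_{12}$ and $W=(W_1,W_2,W_3)$. Let $\hat H$ and $\hat I$ denote quantities conditioned on $(U,E,\mathcal D)$, a variable of entropy $O(n\xi_0)$. Let $\lesssim$ denote inequality up to $O(n\xi)$ in part (a), and up to $O(n\xi_0)$ in part (b).

Given $(U,E)$, the symbols of $W$ are independent and uniform. The $V_i$ are conditionally independent given $W$, and $V_i$ depends only on $(W_j,W_m)$. By Lemma 2, every resulting independence holds for $\hat H$ up to $O(n)$. We use this without further comment.

Equations (3)–(5) give, respectively,
$$\hat I(Z_j;W_i,W_m\mid W[D_j])\lesssim0, \tag{8}$$
$$\hat I(F_i;W_l,W_i\mid W[D_j])\lesssim0\quad(l\ne i), \tag{9}$$
$$\hat H(W[D_j]\mid W_i,W_m,F_i,F_m)\lesssim0. \tag{10}$$
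In (9), $W_i$ may be included because it is independent of $(F_i,W_j,W_m)$. In (10), the $S$ variables may be dropped because user $j$ recovers them, so that
$$\hat H(S_{ij},S_{mj}\mid W_i,W_m,F_i,F_m)\lesssim0. \tag{11}$$
The messages $F_i$ and $F_m$ are independent given $W_j$ and any other symbols of $W$. Hence (9) also gives
$$\hat I(F_i;F_m\mid W[D_j])\lesssim0. \tag{12}$$

**Step 3: what the messages reveal.** For a collection $C$ of symbols of $W$, put $\psi_i(C)=\hat I(C;F_i)$. Put $g_i(T)=\psi_i(W[T])$. These functions are monotone. Because the symbols are independent, they are also supermodular up to $O(n)$. We will use the identity
$$\hat I(C;F_i,F_m|C')=\hat I(C;F_i|C')+\hat I(C;F_m|C')-\hat I(F_i;F_m|C')+\hat I(F_i;F_m|C,C'). \tag{13}$$

By (8), equation (10) remains valid with $W_i,W_m$ restricted to $D_j$. So, for $T\subseteq D_j$, we have $\hat H(W[T]\mid W[D_j\setminus T],F_i,F_m)\lesssim2\|T\|$. With (12) and (13), this gives
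$$\|T\|\lesssim\sum_{s\in\{i,m\}}\big[g_s(D_j)-g_s(D_j\setminus T)\big]\qquad(T\subseteq D_j). \tag{14}$$

For $T\supseteq D_j$, (10) gives
$$\hat H(W_j[T]\mid W_i,W_m,F)\lesssim\hat H(W[T]\mid W[D_j],F_i,F_m)-\hat H(W_i[T],W_m[T]\mid W[D_j],F_i,F_m).$$
By (8), the last entropy is $2\|T\setminus D_j\|$ up to the allowed error. With (12) and (13), we obtain
$$\hat H(W_j[T]\mid W_i,W_m,F)\lesssim\|T\setminus D_j\|-\sum_{s\in\{i,m\}}\big[g_s(T)-g_s(D_j)\big]\qquad(T\supseteq D_j). \tag{15}$$

Put $D=D_1\cup D_2\cup D_3$ and $D_j^*=D_j\setminus(D_i\cup D_m)$. Define
$$\begin{aligned}\mu_{ij}&=g_i(D_j)-g_i(D_j\cap D_m),\\ \rho_i&=g_i([n])-g_i(D_j)-g_i(D_m)+g_i(D_j\cap D_m),\\ b_j&=\|D\setminus D_j\|-\mu_{im}-\mu_{mi}.\end{aligned}$$
Then $g_i([n])-g_i(D_j)=\rho_i+\mu_{im}$. Supermodularity gives $\rho_i\gtrsim0$ and $g_i(D)-g_i(D_j)\gtrsim\mu_{im}$. Taking $T=D$ and $T=[n]$ in (15) yields
$$\hat H(W_j[D]\mid W_i,W_m,F)\lesssim b_j,\qquad \hat H(W_j\mid W_i,W_m,F)\lesssim b_j+\|D^c\|-\rho_i-\rho_m. \tag{16}$$

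Taking $T=D_j^*$ in (14) gives $\|D_j^*\|\lesssim\mu_{ij}+\mu_{mj}$. Counting slots by the number of sets $D_j$ that contain them, we get
$$b_1+b_2+b_3\lesssim\sum_j\big(\|D\setminus D_j\|-\|D_j^*\|\big)\le\|D\|. \tag{17}$$

Next, $D\setminus D_3$ is the disjoint union of $D_2\setminus D_3$ and $D_1^*$. By (14), $\|D_2\setminus D_3\|\lesssim\mu_{12}+g_3(D_2)$ and $\|D_1^*\|\lesssim\mu_{21}+\mu_{31}$. Hence $b_3\lesssim g_3(D_2)+\mu_{31}$, that is,
$$b_3+\rho_3\lesssim g_3([n])\le nR_3. \tag{18}$$

**Step 4: two bounds on a key.** Let $K=K_{12}$. Secrecy gives $nR_{12}\lesssim\hat H(K|W_1,W_2,F)$. Agreement and the conditional independence of $V_1,V_2$ give $\hat H(K|W,F)\lesssim0$. So, by (16),
$$nR_{12}\lesssim b_3+\|D^c\|-\rho_1-\rho_2. \tag{19}$$
We now show that
$$nR_{12}\lesssim b_3+\rho_3. \tag{20}$$

*Part (b).* By (8) and (11), $\hat H(S_{12}\mid W[D_2],F)\lesssim0$, and likewise $\hat H(S_{21}\mid W[D_1],F)\lesssim0$. Hence $\hat H(K\mid W[D],F)\lesssim0$, and (20) follows from (16).

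*Part (a).* Here we return temporarily to entropies that are not conditioned on $E$. Put $N=N_1\cap N_2$ and
$$\Lambda=(K,F,Y_1[D_2],Y_2[D_1]),\qquad \Gamma=(U,\mathcal D,A_{12}[N^c],A_{21}[N^c]).$$
Given $(A_{12},A_{32},U)$, the view $V_2$ is independent of $(V_1,V_3)$. So (3) and Lemma 2 imply
$$I(A_{12}[N_2],A_{32}[N_2];F_1,F_3\mid V_2,Y^{(2)}[D_2],U,\mathcal D)=O(Ln). \tag{21}$$
Except with vanishing probability, $\Lambda$ is a function of $(V_2,Y^{(2)}[D_2],F_1,F_3,\mathcal D)$. Therefore
$$\begin{aligned}I(A_{12}[N];\Lambda\mid A_{21}[N],\Gamma)\le{}& n+I(A_{12}[N];V_2,Y^{(2)}[D_2]\mid A_{21}[N],\Gamma)\\&+I(A_{12}[N];F_1,F_3\mid V_2,Y^{(2)}[D_2],A_{21}[N],\Gamma).\end{aligned}$$
The first mutual information on the right vanishes for fixed sets, so it is at most $H(\mathcal D)$. The second is bounded by (21). Indeed, its extra conditioning consists of part of $A_{12}[N_2]$ and of functions of the conditioning in (21). The left side is thus $O(Ln)$, and the same holds with users 1 and 2 exchanged.

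Apply Lemma 4 to the law of $(A_{12}[N],A_{21}[N])$ given each value of $(\Lambda,\Gamma)$, and average. By Lemma 2, each conditional divergence exceeds the corresponding mutual information by at most $H(\mathcal D)$. We obtain
$$H(A_{12}[N]\mid\Lambda,\Gamma)\ge\|N\|-O(Ln/\epsilon).$$
Put $C=(W_1[D_1],W_2[D_2])$, which is a function of $(\Lambda,U,\mathcal D)$. The last inequality gives $\hat I(K;W_3\mid F,C,W_3[N^c])\lesssim0$. Since $N^c\subseteq D$, (16) now yields
$$nR_{12}\lesssim b_3+\hat H(K\mid F,C,W_3[N^c])\lesssim b_3+\hat H(K\mid F,C,W_3).$$

It remains to bound the last term by $\rho_3$. We have
$$\hat H(K|F,C,W_3)\lesssim\hat I(V_1;V_2|F,C,W_3)\le\hat I(V_1;V_2|F_3,C,W_3)\lesssim\hat I(W_1;W_2|F_3,C,W_3).$$
The middle step holds because $F_1$ and $F_2$ are functions of $V_1$ and $V_2$. The last step uses the conditional Markov chain $V_1-W_2-W_1-V_2$. Up to $O(n)$, the final expression equals
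$$\psi_3(W)-\psi_3(W_1,W_2[D_2],W_3)-\psi_3(W_1[D_1],W_2,W_3)+\psi_3(C,W_3).$$
The two subtracted terms are at least $g_3(D_2)$ and $g_3(D_1)$. In the last term, (9) and supermodularity let us delete first $W_1[D_1\setminus D_2]$ and then $W_2[D_2\setminus D_1]$, at negligible cost. The symbols of $W_3$ are irrelevant to $F_3$. So the last term is $\lesssim g_3(D_1\cap D_2)$, and (20) follows.

**Step 5: conclusion.** Inequalities (18) and (20) give $nR_{12}\lesssim nR_3$, and the other pairs are symmetric. Add one third of (19) to two thirds of (20), and sum over the three pairs. The $\rho$ terms cancel, so by (17),
$$n(R_{12}+R_{13}+R_{23})\lesssim b_1+b_2+b_3+\|D^c\|\lesssim kn.\qquad∎$$

## Appendix C

### Proof of Theorem 4

Here $F_3$ is constant. Put $K=K_{12}$ and $\zeta=kh(\epsilon)+k^{3/4}$. Append $U_{21}$ to $F_1$ and $U_{12}$ to $F_2$, which lowers $H(K|X_3,F)$ by $O(Ln)$ at most.

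For $i=1,2$, now let $D_i$ minimize $\imath(Y_i[T]\,|\,F_i)-(k+k^{3/4})|T|$, and let $N_i$ be its complement. Put $G_i=(F_i,D_i,Y_i[D_i])$, which is a function of $V_i$. Write $G=(G_1,G_2)$ and $N=N_1\cap N_2$.

**Step 1: user 3 nearly knows $G$.** Apply Lemma 3 given $F_i$, with the seeds $U_{i3}$. Lemma 2 and minimality give
$$H(A_{i3}\mid U_{i3},F_i)\ge H(Y_i[D_i]\mid F_i,D_i)+\|N_i\|-O(k^{3/4}n).$$
As in the proof of (5), it follows that $H(Y_i[D_i]\mid A_{i3},U,F_i,D_i)=O(k^{3/4}n)$. Since $(X_3,U,E)$ determines $A_{i3}$, we get $H(G|X_3,F)=O(n\zeta)$. It therefore suffices to prove that $H(K|G)=O(n\zeta)$.

**Step 2: an undecoded symbol stays uniform given all the others.** Abbreviate $A=A_{12}$, $Y=Y_1$ and $U'=U_{12}$. Write $[-t]$ for all slots except $t$. Define
$$d_1=\sum_gP_{G_1}(g)\sum_{t\in N_1(g)}\big(k-H(A[t]\mid U',A[-t],G_1=g)\big),$$
and define $d_2$ symmetrically.

For each $t\in N_1$, apply Lemma 3 to the single slot $t$, given $(G_1,U'[-t],A[-t])$. Let $T$ collect the slots for which the lemma returns a nonempty set. Summing over $t$ gives $d_1\le\|T\|+O(Ln)$. The chain-rule comparison used for (5), applied slot by slot, also gives $H(Y[T]\mid A,U',G_1,T)=O(Ln)$. Hence
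$$H(Y[T],A\mid U',G_1,T)\le\|N_1\|+O(Ln).$$

Now apply Lemma 3 on $N_1\setminus T$, given $(G_1,T,Y[T])$, obtaining a set $T'$. By Lemma 2 and the minimality of $D_1$,
$$\begin{aligned}H(Y[T],A\mid U',G_1,T)&\ge H(Y[T\cup T']\mid G_1,T,T')+\|N_1\setminus(T\cup T')\|-O(Ln)\\&\ge\|N_1\|+k^{3/4}\,\mathbb E|T|-O(Ln).\end{aligned}$$
Thus $\mathbb E|T|=O(k^{-1/4}n)$, and so $d_1=O(k^{3/4}n)$. The same bound holds for $d_2$.

**Step 3: combining the two messages.** Put $\Theta_t=(U_{12},U_{21},A_{12}[-t],A_{21}[-t])$. Given $\Theta_t$, we have the Markov chain
$$V_1-A_{12}[t]-A_{21}[t]-V_2. \tag{22}$$
The information densities given $\Theta_t$ therefore satisfy
$$\mathsf i(A_{12}[t],A_{21}[t];G)=\mathsf i(A_{12}[t];G_1)+\mathsf i(A_{21}[t];G_2)-\mathsf i(G_1;G_2).$$
The negative part of any information density has mean at most $1$. Multiply the identity by $1_{\{t\in N\}}$, take expectations, and sum over $t$. The right side is at most $d_1+d_2+3n$. The left side is a sum of divergences, which dominate those of the marginals $A_{12}[t]$ from the uniform law. Hence
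$$\sum_tH(A_{12}[t]\mid\Theta_t,G)\ge\|N\|-O(k^{3/4}n). \tag{23}$$

**Step 4: no single slot influences the key.** The probabilities of any two values of $(A_{12}[t],A_{21}[t])$ have ratio at most $\epsilon^{-k}$. Conditioning on $G$ restricts $(V_1,V_2)$ to a product set. So by (22), given $(\Theta_t,G)$, the law of $(V_1,V_2)$ lies between $\epsilon^k\pi$ and $\epsilon^{-k}\pi$ for some product law $\pi$.

Under $\pi$, the two users' keys are independent. Some value $\kappa_0$ therefore has $\pi(K\ne\kappa_0)\le\pi(K\ne\hat K_{12})$. It follows that $K$ can be guessed from $(\Theta_t,G)$ with error probability
$$p\le\epsilon^{-2k}\Pr\{K\ne\hat K_{12}\}.$$
This tends to zero uniformly in $t$. For large $n$, we conclude that $I(K;A_{12}[t]\mid\Theta_t,G)\le1+kp\le2$.

**Step 5: conclusion.** By the chain rule, (23) and Step 4,
$$H(A_{12},A_{21}\mid K,G)\ge\sum_tH(A_{12}[t]\mid\Theta_t,K,G)\ge\|N\|-O(k^{3/4}n).$$
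Outside $N$, one end of the link is determined by $G$. So $H(A_{12},A_{21}|G)\le\|N\|+nkh(\epsilon)$, and therefore $I(K;A_{12},A_{21}|G)=O(n\zeta)$. Finally, $V_1$ and $V_2$ are independent given $(A_{12},A_{21},G)$. Hence $H(K|A_{12},A_{21},G)\le H(K|\hat K_{12})\le n$. This proves that $H(K|G)=O(n\zeta)$. ∎

## Appendix D

### Proof of Proposition 1

Entropies here refer to a single slot. First,
$$I(X_i;X_j|X_m)\le H(U)+I(X_i;X_j|X_m,U)=12L+k(1-h(\epsilon)).$$
In both schemes below, every user publishes its seeds at rate $4L$. We use Slepian–Wolf binning and privacy amplification in their standard forms [2], [3].

(a) User 3 also bins $Y_3^n$ at a rate just above
$$H(Y_3|X_2,U)\le k+kh(\epsilon)+L+1.$$
User 1 bins $Y_1^n$ at a rate just above
$$H(Y_1|Y_3,X_2,U)\le2kh(\epsilon)+L+1.$$
User 2 decodes both sequences. Since $H(Y_1|X_3,U)\ge k$, hashing $S_{12}=Y_1^n$ gives a key of rate $k-O(\xi_0)$.

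In this scheme user 3 transmits at rate at most $k+c'\xi_0$, and the others at rate at most $c'\xi_0$, for an absolute constant $c'$. Run the corresponding scheme for pair $ij$ on a fraction $[R_{ij}-c'\xi_0]^+/k$ of the slots. User $m$ then transmits at rate at most $\max\{R_{ij},c'\xi_0\}\le R_m$, and each key rate falls short by $O(\xi_0)$.

(b) After the first round, every user can read its two link ends. Given $U$, link $ij$ is independent of $X_m$ and of the other links. In the second round, for each $i<j$, user $i$ bins $A_{ij}^n$ at a rate just above $kh(\epsilon)$. Privacy amplification then gives all three pairs any key rate below $k(1-h(\epsilon))$. For $\epsilon=0$ the two ends of each link already agree, and the second round is unnecessary. ∎
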